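# A Short Proof of the Rate Bound for the Adversarial Wiretap Channel with Public Discussion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adversarial version of Wyner's wiretap channel, Eve reads a fraction $\rho_r$ of each codeword and adds errors to a fraction $\rho_w$, touching a fraction $\rho$ in total. Wang and Safavi-Naini proved that, with a free public discussion channel, the secrecy capacity is at most $1-\rho$ plus terms that depend on the leakage $\epsilon$ and on the length of the discussion.

We give a short counting proof of a stronger statement. A protocol with message set $\mathcal M$, leakage $\epsilon$ and error probability $\delta$, which sends $N$ symbols of an alphabet $\Sigma$ over the wiretap channel, satisfies $(1-\epsilon-\delta)|\mathcal M|\le|\Sigma|^{(1-\rho)N}$. The capacity is therefore at most $1-\rho$ for every $\epsilon<1$. The proof uses neither entropy nor hypothesis testing bounds. It also yields their lower bound of three message rounds, for positive rate over a one-way wiretap channel with $\rho_r+\rho_w\ge1$ and $\epsilon<1$. A streamlined form of their protocol shows that both bounds are tight when $\rho<1$ and the alphabet may grow with $N$.

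## 1 Introduction

Wyner [17] showed that channel noise can take the place of a shared key in protecting a message from a computationally unlimited eavesdropper. Ozarow and Wyner [10] let the eavesdropper choose the positions that she observes. In the adversarial wiretap (AWTP) channel of Wang and Safavi-Naini [15] she is also a jammer: she adaptively chooses a fraction $\rho_r$ of the positions to read, and a fraction $\rho_w$ to corrupt by additive errors.

In [16] the same authors add an authenticated public discussion (PD) channel, and call the resulting model $\mathsf{AWTP_{PD}}$. The relevant parameter is now the fraction $\rho$ of positions that are read *or* written. Their main theorem [16, Theorem 1] bounds the $\epsilon$-secrecy capacity by

$$
\mathsf C^\epsilon\le 1-\rho+2\epsilon\Big(1+\log_{|\Sigma|}\frac1\epsilon\Big)+2\epsilon n, \tag{1}
$$

where $\Sigma$ is the channel alphabet and $n$ is the number of bits sent over the PD channel.

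**Motivation.** The bound has a simple explanation. The untouched symbols act as a secret key, and by Shannon's theorem [12] the message cannot be longer than the key. The proof in [16] takes a longer route. It converts secrecy into an entropy bound by a continuity estimate, converts reliability by Fano's inequality, and combines the two through conditional entropies of four classes of positions. The extra terms in (1) come from the first conversion. Our goal is to turn the explanation itself into a proof.

### 1.1 Our Work

**Bounds.** We show that every protocol with leakage $\epsilon$ and error probability $\delta$, sending $N$ symbols over the AWTP channel, satisfies

$$
(1-\epsilon-\delta)\,|\mathcal M|\le|\Sigma|^{(1-\rho)N}. \tag{2}
$$

This gives $\mathsf C^\epsilon\le1-\rho$ for all $\epsilon<1$, and hence (1). The case $\epsilon=1$ of (1), in which no secrecy is required, is covered in Remark 1.

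The idea is as follows. When Eve adds uniform errors, the corrupted symbols are just additional coins for Bob, and what remains is a conversation over a noiseless channel. The message can be decoded from the transcript of such a conversation. Eve misses only $(1-\rho)N$ symbols of this transcript, and she can try all their values.

The same count shows that if $\rho_r+\rho_w\ge1$, then protocols with at most two message rounds satisfy $(1-\epsilon-\delta)|\mathcal M|\le1$. This gives the round bound of [16, Theorem 2] without a case analysis, and extends it from $\epsilon=0$ to $\epsilon<1$.

**Construction of $\mathsf{AWTP_{PD}}$ protocol.** For completeness we prove that three message rounds achieve rate $1-\rho$ over growing alphabets. The protocol is that of [16], except that it uses a single hash key and extracts the pad with a Vandermonde matrix.

### 1.2 Relation with SMT-PD

In secure message transmission with public discussion (SMT-PD) [5], the parties have a PD channel and $N$ wires, of which Eve controls $t<N$. Garay, Givens and Ostrovsky [4] proved a lower bound of order $N/(N-t)$ on the transmission rate, and [16] derives one for one-way symmetric protocols. Our argument does not depend on the direction in which symbols travel. It therefore gives such a bound for two-way protocols that need not be symmetric, and it proves (2) for two-way AWTP channels.

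### 1.3 Related Work

Public discussion was introduced for key agreement by Maurer [9] and by Ahlswede and Csiszár [1]. The adversary in our proof is the one used in [16]. Safavi-Naini and Wang [11] later proved the rate bound $1-\rho$ for key agreement over two-way AWTP channels.

The closest alternative to the entropy proof is the strong converse of Hayashi, Tyagi and Watanabe [6]. For memoryless wiretap channels with public feedback, they bound the rate independently of $\epsilon$ and $\delta$ whenever $\epsilon+\delta<1$. For the channel produced by our adversary their bound equals $1-\rho$, so the disappearance of the extra terms in (1) is not a new phenomenon. Their proof introduces an auxiliary channel and proves a conditional independence property for it. It then applies the reduction of Tyagi and Watanabe [14] to hypothesis testing, and estimates the optimal testing error. We keep only the conditional independence, in its elementary noiseless form, and replace the rest by one sum. Their method, in return, applies to general memoryless channels.

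Both ingredients of our Lemma 1 are known. One is the rectangle property of two-party protocols [8]. The other is the proof of Shannon's bound by trying every key, which Dodis [3] carried out with leakage and decryption error; see also Iwamoto, Ohta and Shikata [7]. List decoding by the eavesdropper appears in the wiretap converses of Yang, Schaefer and Poor [18]. Our contribution is the direct reduction of the bounds of [16] to these two ingredients, which we prove in full.

### 1.4 Organization

Sections 2 and 3 recall the channels and the protocols. Section 4 proves the two bounds, and Section 5 gives the matching protocol. Section 6 treats two-way channels and SMT-PD, and Section 7 concludes.

## 2 Preliminaries

Logarithms are to base two, and $[N]=\{1,\dots,N\}$. The statistical distance of two random variables is $\mathbf{SD}(X,X')=\frac12\sum_x|\Pr(X=x)-\Pr(X'=x)|$. It equals the sum of the positive differences $\Pr(X=x)-\Pr(X'=x)$. Hence every function $f$ with values in $[0,1]$ satisfies

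$$
\mathbb E f(X)\le \mathbb E f(X')+\mathbf{SD}(X,X'). \tag{3}
$$

### 2.1 Channel Models

The alphabet $\Sigma$ is a finite abelian group with at least two elements. The parameters satisfy $0\le\rho_r,\rho_w\le\rho\le\min(1,\rho_r+\rho_w)$. As in [16], codeword lengths are such that the set sizes below are integers.

**Definition 1 (AWTP channel).** When a codeword $c\in\Sigma^{N'}$ is sent, Eve chooses sets $S^r,S^w\subseteq[N']$ with
$$|S^r|=\rho_rN',\qquad |S^w|=\rho_wN',\qquad |S^r\cup S^w|=\rho N'.$$
She sees $c$ on $S^r$, and chooses an error vector $e$ that is zero outside $S^w$. The receiver gets $c+e$. Each of Eve's choices may depend on everything she has seen so far.

We allow $e$ to have zero entries inside $S^w$. The definition in [16] writes $\mathsf{SUPP}(e)=S^w$, but the proof there uses uniform errors, and so makes the same allowance. It is necessary: a binary channel forced to flip every bit would be noiseless.

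**Definition 2 (PD channel).** The PD channel carries bit strings unchanged in either direction, and Eve sees all of them.

Except in Section 6, only Alice sends over the AWTP channel.

## 3 $\mathsf{AWTP_{PD}}$ Protocol

Alice holds a message $m\in\mathcal M$ and coins $r_A$. Bob holds independent coins $r_B$. A protocol has a fixed schedule of *message rounds*, each of which is one invocation of one channel. What a party sends is a function of what it holds and what it has received. At the end Bob computes an output $\hat M$ from his coins and what he has received.

The $i$-th invocation of the AWTP channel has length $N_i$, and $N=\sum_iN_i$. The PD messages have $n$ bits in total. Eve's *view* consists of the PD messages and the symbols that she reads. We write $\Pr_m$ and $\mathbb E_m$ for probability and expectation when the message is $m$.

**Definition 3.** An *$(\epsilon,\delta)$-$\mathsf{AWTP_{PD}}$ protocol* has the following properties against every adversary.

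1. *Secrecy.* For each value of Eve's coins, her views under any two messages have statistical distance at most $\epsilon$.
2. *Reliability.* $\Pr_m(\hat M\ne m)\le\delta$ for every $m\in\mathcal M$.

By averaging, the secrecy bound also holds when Eve's coins are random. The *rate* of the protocol is $\mathsf R=\log|\mathcal M|/(N\log|\Sigma|)$.

**Definition 4.** A family of $(\epsilon,\delta_N)$-protocols with lengths $N\to\infty$ *achieves rate* $R$ if $\delta_N\to0$ and the lower limit of their rates is at least $R$. The *$\epsilon$-secrecy capacity* $\mathsf C^\epsilon$ is the supremum of the achievable rates.

The alphabet may depend on $N$, as it does in the construction of [16]. The upper bounds hold in particular for every fixed alphabet.

## 4 Bounds on $(\epsilon,\delta)$-$\mathsf{AWTP_{PD}}$ Protocols

### 4.1 Upper Bound on Rate

**Theorem 1.** *Every $(\epsilon,\delta)$-$\mathsf{AWTP_{PD}}$ protocol satisfies*
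$$(1-\epsilon-\delta)\,|\mathcal M|\le|\Sigma|^{(1-\rho)N}.$$
*Consequently $\mathsf C^\epsilon\le1-\rho$ for every $0\le\epsilon<1$.*

Step 1 of the proof removes the noise, Step 2 counts the messages, and Step 3 passes to the limit.

*Notation.* A protocol is *noiseless* if everything sent is received unchanged. Its *transcript* $T$ is the list of everything sent. The two parties still have independent coins, whose distributions do not depend on $m$.

*Proof.* **Step 1.** Let Eve fix all her read and write sets in advance, and add an independent uniform error at each position of a write set. Whatever the coins of the parties and the earlier errors are, Bob receives a uniform symbol at such a position. So for every $m$, the string $U$ of these received symbols is uniform and independent of $(r_A,r_B)$.

We may therefore make $U$ part of Bob's coins, and delete the written positions from Alice's codewords. This does not change the joint distribution of the remaining symbols, the PD messages and $\hat M$. The result is a noiseless protocol with transcript $T=(V,Z)$, where

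- $V$ consists of the PD messages and the symbols that are read but not written;
- $Z\in\Sigma^{(1-\rho)N}$ consists of the symbols that are neither read nor written.

Since $V$ is part of Eve's view, its distributions under any two messages are within distance $\epsilon$.

**Step 2.** The inequality of the theorem is now the case $L=|\Sigma|^{(1-\rho)N}$ of the following lemma.

**Lemma 1.** *Let a noiseless protocol have error probability at most $\delta$ for every message. Suppose that its transcript is $T=(V,Z)$, where $Z$ takes values in a set of size $L$, and the distributions of $V$ under any two messages are within distance $\epsilon$. Then $(1-\epsilon-\delta)|\mathcal M|\le L$.*

*Proof of Lemma 1.* The transcript equals $t$ exactly when each party, in reply to the earlier part of $t$, always sends what $t$ prescribes. This is one condition on $m$ and Alice's coins, and one condition on Bob's coins alone. The coins are independent, so the distribution of Bob's coins given $T=t$ does not depend on $m$. Hence neither does the distribution of his output given $T=t$. Call the latter $g(\cdot\mid t)$, and put $g(\cdot\mid t)=0$ if $t$ never occurs.

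Define $f_m(v)=\max_z g(m\mid v,z)\in[0,1]$. For every $v$,
$$
\sum_m f_m(v)\le\sum_z\sum_m g(m\mid v,z)\le L. \tag{4}
$$
Fix a message $m_0$. By reliability and (3), every $m$ satisfies
$$
1-\delta\le\mathbb E_m\,g(m\mid V,Z)\le\mathbb E_m f_m(V)\le\mathbb E_{m_0}f_m(V)+\epsilon .
$$
Summing over $m$ and using (4) proves the lemma. $\square$

**Step 3.** When $\epsilon+\delta<1$, taking logarithms gives
$$
\mathsf R\le1-\rho+\frac1{N\log|\Sigma|}\log\frac1{1-\epsilon-\delta}.
$$
For fixed $\epsilon<1$, the last term tends to zero as $N\to\infty$ and $\delta\to0$. $\blacksquare$

**Remark 1.** Theorem 1 implies (1) for $\epsilon<1$, because the extra terms in (1) are nonnegative. For $\epsilon=1$ the right side of (1) is $3-\rho+2n$. In that case apply Lemma 1 with $Z=T$ and with $V$ constant, which has zero leakage. It gives $(1-\delta)|\mathcal M|\le2^n|\Sigma|^N$, so $\mathsf R\le1+n+o(1)$, and (1) holds again.

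### 4.2 Lower Bound on Message Round Complexity

**Theorem 2.** *Let $\rho_r+\rho_w\ge1$. Every $(\epsilon,\delta)$-$\mathsf{AWTP_{PD}}$ protocol with at most two message rounds satisfies $(1-\epsilon-\delta)|\mathcal M|\le1$. In particular, for $\epsilon<1$, achieving a positive rate requires at least three message rounds.*

*Proof.* Drop every message of Bob that is not followed by a message of Alice. This leaves Bob's output unchanged and can only shorten Eve's view. Now Bob speaks, if at all, before he has received anything. So nothing that either party sends depends on Eve's errors.

Form the noiseless protocol of Step 1. Its transcript $T$ consists of the PD messages and $(1-\rho_w)N_i\le\rho_rN_i$ symbols of the $i$-th codeword, for each $i$, at fixed positions. A second adversary can include all these positions in her read sets. What is sent does not depend on the errors, so her view contains a variable distributed as $T$. Thus the distributions of $T$ under any two messages are within distance $\epsilon$. Apply Lemma 1 with $V=T$ and $L=1$. $\blacksquare$

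## 5 An Optimal $(0,\delta)$-$\mathsf{AWTP_{PD}}$ Protocol

The design is that of [16], which builds on Shi, Jiang, Safavi-Naini and Tuhin [13]. Let $\rho<1$, $k=(1-\rho)N$ and $u\ge2$. Let $q>N$ be a prime, and let $\Sigma=\mathbb F_q^u$.

### 5.1 Universal Hash Family

We regard a symbol $x\in\Sigma$ as a polynomial over $\mathbb F_q$ of degree less than $u$. Its hash under the key $\alpha\in\mathbb F_q$ is $x(\alpha)$. Two distinct symbols have the same hash for at most $u-1$ keys.

Let $\bar x\in\mathbb F_q^{u-1}$ be the vector of nonconstant coefficients of $x$. For each $\alpha$, the map $x\mapsto(\bar x,x(\alpha))$ is a bijection from $\Sigma$ to $\mathbb F_q^{u-1}\times\mathbb F_q$.

### 5.2 Randomness Extractor

We use a standard linear extractor (cf. [2]). For $\mathbf x\in\Sigma^N$ and $G\subseteq[N]$, put
$$
\mathsf{Ext}_G(\mathbf x)=\Big(\sum_{i\in G}i^{\,j}\,\bar x_i\Big)_{0\le j<k}\in(\mathbb F_q^{u-1})^k .
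$$
Suppose that $F\subseteq G$ has $k$ elements and that the symbols outside $F$ are fixed. Then $\mathsf{Ext}_G(\mathbf x)$ is a bijective function of $(\bar x_i)_{i\in F}$, because the Vandermonde matrix $(i^{\,j})_{0\le j<k,\ i\in F}$ is invertible over $\mathbb F_q$.

### 5.3 $\mathsf{AWTP_{PD}}$ Protocol

The message set is $\mathcal M=(\mathbb F_q^{u-1})^k$.

> **Rnd 1 (Alice to Bob, AWTP).** Alice sends a uniform $\mathbf x\in\Sigma^N$. Bob receives $\mathbf y$.
>
> **Rnd 2 (Bob to Alice, PD).** Bob draws a uniform $\alpha\in\mathbb F_q$, and sends $\alpha,y_1(\alpha),\dots,y_N(\alpha)$.
>
> **Rnd 3 (Alice to Bob, PD).** Alice sends $G=\{i:x_i(\alpha)=y_i(\alpha)\}$ and $s=m+\mathsf{Ext}_G(\mathbf x)$.
>
> **Decoding.** Bob outputs $s-\mathsf{Ext}_G(\mathbf y)$.

**Lemma 2.** *The protocol has perfect secrecy.*

**Lemma 3.** *Its error probability is at most $(u-1)N/q$.*

Both lemmas are proved in Appendix A.

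**Theorem 3.** *For $\rho<1$, $u\ge2$ and a prime $q>N$, the protocol is a $(0,(u-1)N/q)$-$\mathsf{AWTP_{PD}}$ protocol over $\mathbb F_q^u$. It has three message rounds and rate $(1-\rho)(1-1/u)$, and it uses $O(uN^2)$ field operations. When the alphabet may grow with $N$, we have $\mathsf C^\epsilon=1-\rho$ for every $0\le\epsilon<1$.*

*Proof.* Secrecy and reliability are Lemmas 2 and 3. The rate is $k(u-1)/(uN)$, and the cost is dominated by the $k$ sums in $\mathsf{Ext}_G$. The choice $u=N$, $q>N^3$ gives error probability below $1/N$ and rate tending to $1-\rho$. Theorem 1 gives the matching upper bound. $\blacksquare$

For $0<\xi<1$, the choice $u=\lceil1/\xi\rceil$, $q>2uN^2$ recovers the parameters of [16]: the rate is at least $1-\rho-\xi$, and the error probability is below $1/(2N)$.

## 6 $\mathsf{AWTP_{PD}}$ Protocol and SMT-PD

An $(\epsilon,\delta)$-SMT-PD protocol uses $N$ two-way wires and the PD channel, on a fixed schedule. Eve may read and modify any $t<N$ wires, and secrecy and reliability are as in Definition 3. Let $\mathcal W_i$ be the finite set of possible transcripts of wire $i$. For $|\mathcal M|\ge2$, the *transmission rate* is $\mathsf{TR}=\sum_i\log|\mathcal W_i|/\log|\mathcal M|$.

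**Theorem 4.**

1. *Theorem 1 remains true when both parties may send over the AWTP channel, with $N$ counting the symbols sent in both directions.*
2. *If $\epsilon+\delta<1$, every $(\epsilon,\delta)$-SMT-PD protocol satisfies*
$$
\mathsf{TR}\ge\frac N{N-t}\left(1-\frac1{\log|\mathcal M|}\log\frac1{1-\epsilon-\delta}\right).
$$

*Proof.* For part 1, repeat Step 1, but add each symbol received at a written position to the coins of the party who receives it. These symbols are jointly uniform and independent of $(r_A,r_B)$, so the enlarged coins of the two parties are independent. Steps 2 and 3 are unchanged.

For part 2, let Eve read the $t$ wires with the largest sets $\mathcal W_i$, and modify nothing. The protocol is then noiseless. Let $V$ be her view, and let $Z$ consist of the transcripts of the other wires. Lemma 1 applies with $\log L\le\frac{N-t}N\sum_i\log|\mathcal W_i|$. Take logarithms in its conclusion and divide by $\log|\mathcal M|$. $\blacksquare$

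## 7 Conclusion

Once uniformly corrupted symbols are treated as the receiver's coins, the rate bound for $\mathsf{AWTP_{PD}}$ protocols becomes Shannon's bound on key length, with the untouched symbols as the key. One counting lemma then gives the rate bound, the round bound and the bound for SMT-PD. The upper bound holds for every alphabet, while the matching protocol uses an alphabet that grows with $N$. We have not determined the capacity for a fixed alphabet.

## Appendix A: Proofs for Section 5

### A.1 Proof of Lemma 2

Fix Eve's coins and condition on her view of Rnd 1. This determines $S^r$, $S^w$, the error vector, and the set $F=[N]\setminus(S^r\cup S^w)$ of size $k$. Although Eve is adaptive, this view occurs exactly when the symbols in $S^r$ have the values that she saw. So the symbols outside $S^r$ are still independent and uniform.

Condition further on $\alpha$, on $x_i$ for $i\notin F$, and on $x_i(\alpha)$ for $i\in F$. The message of Rnd 2 and the set $G$ are now fixed, and $F\subseteq G$. By the bijection of Section 5.1, $(\bar x_i)_{i\in F}$ is still uniform. By Section 5.2, $\mathsf{Ext}_G(\mathbf x)$ is uniform, and hence so is $s$, whatever $m$ is.

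The variables on which we conditioned determine the rest of Eve's view, and their distribution does not depend on $m$. Her view therefore has the same distribution for all messages. $\blacksquare$

### A.2 Proof of Lemma 3

Bob is correct unless some $i\in G$ has $x_i\ne y_i$. The key $\alpha$ is drawn after $\mathbf x$ and $\mathbf y$ are fixed. So by Section 5.1, each index with $x_i\ne y_i$ lies in $G$ with probability at most $(u-1)/q$. A union bound over the $N$ indices completes the proof. $\blacksquare$
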